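\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\de}{^{\dagger}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Sharp saturation of equality constrained primal--dual methods and their gap to Morozov regularization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a strongly convex regularizer and under the standard source condition, Mirciu, Benning and Resmerita showed that suitably stopped primal--dual methods reach the squared error $O(\delta)$ at noise level $\delta$, with an equality constraint as well as with a Morozov constraint. We determine how far this can be improved for the equality constraint. For every compact operator whose singular values decay at most exponentially, we construct a strongly convex regularizer and a solution satisfying the source condition on which the iterations, started at zero, have worst-case squared error at least $c\,\delta\,\omega(\delta)$. This holds for all admissible step sizes, all stopping rules and all convex combinations of iterates. A nondecreasing factor $\omega$ can occur here if and only if $\int_0^1\omega(s)^2\,ds/s<\infty$. On the same problem, Morozov regularization with a logarithmically enlarged radius has worst-case squared error $O(\delta^2\ln^2(1/\delta))$. Thus early stopping can halve the convergence exponent, and we show that, for strongly convex regularizers subdifferentiable at the solution, it need not lose more. The lower bound also covers dual gradient methods, with or without momentum, and Bregman iteration with a prescribed bound on its steps.
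\end{abstract}

\section{Introduction}

Many reconstruction tasks in imaging lead to a linear equation whose right-hand side is known only approximately,
\begin{equation}\label{eq:ip}
Ku\de=f,\qquad \|f^\delta-f\|\le\delta ,
\end{equation}
with a bounded operator $K\colon X\to Y$ between Hilbert spaces. If $K$ is compact and of infinite rank, small data errors may cause large errors in the solution. One therefore selects a reconstruction with the help of a convex regularizer $R$.

There are two common ways to do so without tuning a Tikhonov parameter. Morozov regularization \cite{GHS} minimizes $R$ subject to $\|Ku-f^\delta\|\le r$, with a radius $r\ge\delta$. Iterative regularization applies an optimization method to the problem of minimizing $R$ subject to $Ku=f^\delta$, and stops it early. For the squared norm as regularizer the second approach has a well-known advantage: Tikhonov and Morozov regularization saturate, whereas the Landweber iteration profits from every order of smoothness of $u\de$ \cite{EHN}. In linear regression, early stopped gradient descent is even at least as good as ridge regression instance by instance, up to a constant \cite{Wu}.

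For general regularizers, rates of order $\delta$ in a Bregman distance or in the squared norm are known for Bregman iteration \cite{BRH,FG}, for dual gradient methods \cite{Matet}, and for primal--dual splitting \cite{Molinari}. Mirciu, Benning and Resmerita \cite{MBR} treat the Condat--V\~u algorithm \cite{Condat,Vu} and the accelerated primal--dual hybrid gradient (PDHG) method \cite{CP} with both constraints at once. For strongly convex $R$, and under the source condition, their Theorems 3.1 and 4.5 give squared errors of the orders
\[
\frac1n+\delta+\delta^2n\qquad\text{and}\qquad\frac1{n^2}+\delta+\delta^2n^2
\]
after $n$ steps, hence $O(\delta)$ after stopping. The orders are the same for the two constraints. In the sparse recovery experiment of \cite[Table 2]{MBR}, however, the Morozov scheme is about ten to twenty times more accurate than the optimally stopped equality constrained scheme. That paper also leaves open what other step sizes can achieve.

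This leads to two questions. Can the rate $O(\delta)$ of the equality constrained schemes be improved by other steps, stopping rules or averages, at least on problems where Morozov regularization does much better? And how far apart can the two formulations be?

\subsection{Contributions}

Firstly, we prove a lower bound for all methods, started at zero, whose dual variable accumulates residuals with nonnegative weights and never discards them (conditions \ref{C1}--\ref{C3} below). Let $K$ be any compact operator with at most exponentially decaying singular values. Theorem \ref{thm:lower} provides a strongly convex $R$ and a solution satisfying the source condition with the following property. For suitable data, the closed convex hull of all iterates of all such methods has squared distance at least $c\,\delta\,\omega(\delta)$ from the solution. Here $\omega$ is any prescribed nondecreasing function with $\int_0^1\omega(s)^2ds/s<\infty$. On the same problem, Morozov regularization with a radius of order $\delta\ln(1/\delta)$ has squared error $O(\delta^2\ln^2(1/\delta))$ for all data. For one fixed noise direction the gap also occurs with the radius $r=\delta$ used in \cite{MBR}.

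Secondly, we show that the condition on $\omega$ is necessary (Theorem \ref{thm:dini}). For instance, the lower bound $c\,\delta\ln^{-s}(1/\delta)$ occurs for every $s>1/2$ and never for $s=1/2$.

Finally, we bound the gap. If $R$ is strongly convex and subdifferentiable at $u\de$, then the worst-case squared error of the stopped Condat--V\~u averages is at most $C(\delta+\sqrt{M})$, where $M$ is that of Morozov regularization with the best radius (Theorem \ref{thm:gap}). No source condition is needed, and the exponent $1/2$ of $M$ is optimal.

To our knowledge, neither the characterization of $\omega$ nor this sharp comparison has appeared before. The estimates in \cite{BRH,FG,Matet,Molinari,MBR} are upper bounds. Classical minimax lower bounds \cite{EHN} apply to every reconstruction method, and so cannot separate two of them. The higher order rates of \cite{SH} concern Bregman steps whose length tends to infinity as $\delta\to0$, which our class excludes. Closest to our mechanism are \cite{Osher,Gao}, which give conditions under which dual iterations avoid spurious components. In our example such a component appears, and it spoils infinitely many other coordinates.

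Several ideas are borrowed. We analyze the Morozov solution with a dual certificate, as in \cite{Fuchs}. The upper bounds use the energy method of \cite{MBR}, and measure smoothness by the decrease of the penalty, as in \cite{HKM}. Lack of forgetfulness was identified as a cause of slow convergence, in the different setting of learning in games, in \cite{Cai}.

\subsection{Outline}

Section \ref{sec:prelim} fixes the notation and the class of methods. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:alg} applies it to concrete algorithms. The matching upper bounds follow in Section \ref{sec:upper}. Two elementary lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

We always assume the following:
\begin{enumerate}[label=(A\arabic*)]
\item $X,Y$ are real Hilbert spaces and $K\colon X\to Y$ is linear and bounded;
\item $R\colon X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\gamma$-strongly convex for some $\gamma>0$, $R(u\de)<\infty$, and $f=Ku\de$.
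\end{enumerate}
The source condition, which is assumed only where stated, reads
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{SC} $-K^*v\de\in\partial R(u\de)$ for some $v\de\in Y$.
\end{enumerate}
We write $g$ for the noisy data. For $r\ge\|g-f\|$, the Morozov solution $u_r(g)$ is the unique minimizer of $R$ subject to $\|Ku-g\|\le r$. Its worst-case squared error for the best radius is
\[
M(\delta)=\inf_{r\ge\delta}\ \sup_{\|g-f\|\le\delta}\|u_r(g)-u\de\|^2 .
\]

Fix $\Lambda\ge2$. We call a sequence $(u^k)_{k\ge0}$ \emph{$\Lambda$-cumulative} for the data $g$ if $u^0=0$ and there are $\tau_k\in(0,\infty]$ and weights $c_{kj}\ge0$ such that, for $k\ge1$,
\begin{equation}\label{eq:scheme}
v^k=\sum_{j=0}^kc_{kj}(Ku^j-g),\qquad u^k=\prox_{\tau_kR}\big(u^{k-1}-\tau_kK^*v^k\big),
\end{equation}
and the following conditions hold:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} the total weight $T_k=\sum_{j=0}^kc_{kj}$ is nondecreasing in $k$;
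\item\label{C2} for $1\le j\le k\le n$ one has $c_{kj}\le\Lambda c_{nj}$ if $j\ne k-1$, and $c_{kj}\le\Lambda(c_{nj}+\sqrt{c_{nj}})$ if $j=k-1$;
\item\label{C3} $c_{kk}\le\Lambda$ for all $k$.
\end{enumerate}
For $\tau_k=\infty$, the second relation in \eqref{eq:scheme} means $-K^*v^k\in\partial R(u^k)$. Condition \ref{C2} says that a residual never loses too much of its weight. Condition \ref{C3} limits implicit steps, and explicit methods have $c_{kk}=0$. The parameters may depend on $\delta$, on $g$, and even on $u\de$.

Let $\mathcal U_\Lambda(g)$ be the closed convex hull of all terms of all $\Lambda$-cumulative sequences for $g$. It contains every reconstruction that can be obtained from such sequences by stopping and averaging, also across different runs.

We need two facts about scalar recursions. Given $\lambda_k\in(0,1]$ and a real sequence $P=(P_k)_{k\ge1}$, put
\begin{equation}\label{eq:A}
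(AP)_0=0,\qquad (AP)_k=(1-\lambda_k)(AP)_{k-1}+\lambda_kP_k .
\end{equation}
The map $A$ is linear, and $(AP)_k$ is a convex combination of $0,P_1,\dots,P_k$. We denote by $\Pi_D$ the projection onto a closed convex set $D$.

\begin{lemma}\label{lem:comp}
Let $\kappa\in(0,\infty]$, $a_0=0$ and $a_k=\Pi_{[0,\kappa]}((1-\lambda_k)a_{k-1}+\lambda_kF_k)$. Let $P,Q$ be nonnegative sequences, with $Q$ nondecreasing.
\begin{enumerate}[label=(\roman*)]
\item $AQ$ is nondecreasing and $(AQ)_k\le Q_k$.
\item If $F_k\le P_k$ for $k\le n$, then $a_n\le(AP)_n$.
\item If $F_k\ge Q_k-P_k$ for $k\le n$, then $a_n\ge\min\{(AQ)_n,\kappa\}-(AP)_n$.
\end{enumerate}
\end{lemma}

The second fact is a variant of \cite[Lemma 1]{Schmidt} and \cite[Theorem 2.1]{MBR}.

\begin{lemma}\label{lem:rec}
If nonnegative numbers satisfy $b_k+\frac12a_k^2\le\frac12a_{k-1}^2+\phi+d\,a_k$ for $1\le k\le n$, then $\sum_{k=1}^nb_k\le a_0^2+2n\phi+2n^2d^2$.
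\end{lemma}

\section{A lower bound for equality constrained methods with noisy data}\label{sec:lower}

\begin{theo}\label{thm:lower}
Let $K$ be compact, with singular values $s_n\ge c_1\exp(-c_2n)$ for all $n\ge1$ and some $c_1,c_2>0$. Let $\Lambda\ge2$, and let $\omega\colon(0,1]\to(0,\infty)$ be nondecreasing with
\begin{equation}\label{eq:dini}
\int_0^1\omega(s)^2\,\frac{ds}s<\infty .
\end{equation}
Then there exist a $1$-strongly convex $R$ that is minimal at $0$, a solution $u\de$ satisfying \ref{SC}, a unit vector $e\in Y$ and constants $c,C,C'>0$ such that the following holds for all sufficiently small $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item For some $g$ with $\|g-f\|\le\delta$ one has $\dist(u\de,\mathcal U_\Lambda(g))^2\ge c\,\delta\,\omega(\delta)$.
\item For all $g$ with $\|g-f\|\le\delta$, and for $r=C'\delta\ln(1/\delta)$, one has $\|u_r(g)-u\de\|^2\le C\delta^2\ln^2(1/\delta)$.
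\item For $g=f+\delta e$ one has both
\[
\dist(u\de,\mathcal U_\Lambda(g))^2\ge\frac{c\,\delta}{\ln^2(1/\delta)}\qquad\text{and}\qquad\|u_\delta(g)-u\de\|^2\le C\delta^2 .
\]
\end{enumerate}
\end{theo}

By strong convexity, the lower bounds also hold for the Bregman distance to $u\de$. We first analyze a model operator $K_0$ in three lemmas, and then embed the model into $K$.

\subsection{The model problem}

Let $q=\min\{1/2,\exp(-2c_2)\}$. Define a concave increasing function $\chi$ and constants $h,L,\eta>0$ by
\[
\chi(s)=\Lambda\big(s+\sqrt{2s}\big),\qquad\chi(h)=\frac1{4000},\qquad L=\frac{\chi(h)}h,\qquad\eta=\frac h4 .
\]
Then $h<1$, $4Lh\le1$, and $\chi(s)\le Ls$ for $s\ge h$.

Put $\omega(s)=\omega(1)$ for $s>1$. By monotonicity and \eqref{eq:dini}, the numbers $\omega_i=1/i+\omega(q^{2i-4})$, $i\ge1$, are square summable. Define $\eps_i>0$ by $\eps_i^2=c_0^2\sum_{l=1}^i2^{l-i}\omega_l^2$. For a sufficiently small $c_0\in(0,1]$,
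\begin{equation}\label{eq:eps}
\|\eps\|_{\ell^2}\le1,\qquad\eps_{i+1}\ge\frac{\eps_i}{\sqrt2},\qquad\eps_i\ge c_0\max\Big\{\frac1i,\ \omega(q^{2i-4})\Big\}.
\end{equation}

Let $X_0=\mathbb R^3\times\ell^2$ with elements $u=(x_1,x_2,y,z)$, and $Y_0=\mathbb R^2\times\ell^2$ with elements $g=(a_1,a_2,b)$. Set
\begin{align*}
K_0u&=\big(x_1+y,\ \tfrac12x_2-y,\ (q^iz_i-\eps_iy)_{i\ge1}\big),\\
R_0(u)&=\tfrac12\|u\|^2+\eta\sum_{i\ge1}q^i\eps_i|z_i|+i_D(u),\qquad D=[0,2]^3\times\{z\ge0\},
\end{align*}
where $i_D$ is the indicator function of $D$. Thus $R_0$ is a weighted elastic net with bound constraints. The operator $K_0$ is compact and has dense range. It is injective because $(\eps_iq^{-i})\notin\ell^2$, and $\|K_0u\|\le\|(x_1,x_2,z)\|+\sqrt3|y|\le2\|u\|$. Its adjoint is
\[
K_0^*(p_1,p_2,p')=\big(p_1,\ \tfrac12p_2,\ p_1-p_2-\langle\eps,p'\rangle,\ (q^ip_i')_{i\ge1}\big).
\]
For $x_1,x_2\in[0,2]$ we have
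\begin{equation}\label{eq:subdiff}
(x_1,x_2,\xi_0,(\xi_i)_{i\ge1})\in\partial R_0(x_1,x_2,0,0)\quad\text{if }\xi_0\le0\text{ and }\xi_i\le\eta q^i\eps_i\text{ for all }i\ge1.
\end{equation}
The exact solution is $u_0\de=(1,1,0,0)$, with data $f_0=(1,\frac12,0)$. Since $K_0^*(1,2,0)=(1,1,-1,0)$, it satisfies \ref{SC}.

The coordinate $y$ vanishes at the solution, but its column is positively correlated with the data, so a cumulative method activates it at the start. This leaves a multiple of $\eps$ in the dual variable. Since $y\ge0$, that term cannot be removed through $y$. It has to be removed by activating the coordinates $z_i$, and the $i$-th of them needs a total weight of order $q^{-2i}$ to do so.

\subsection{Cumulative sequences for the model problem}

In this subsection, $g=(a_1,a_2,b)$ satisfies $\|g-f_0\|\le1/100$ and $b\ge0$. Moreover, $(u^k)$ is $\Lambda$-cumulative for $K_0$, $R_0$ and $g$, with
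\begin{equation}\label{eq:small}
c_{kk}\le\tfrac1{20}\qquad\text{for all }k .
\end{equation}
Later, \eqref{eq:small} will follow from \ref{C3} by scaling. We use \eqref{eq:A} with $\lambda_k=\tau_k/(1+\tau_k)$, where $\lambda_k=1$ if $\tau_k=\infty$. The sequence $t_k=(AT)_k$ is nondecreasing by \ref{C1} and Lemma \ref{lem:comp}(i).

\begin{lemma}\label{lem:memory}
If $x_1^n>4y^n$, then
\[
z_i^n\ge\tfrac12q^i(b_it_n+h\eps_i)\qquad\text{for every $i$ with }4Lq^{2i}t_n\le1 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} We write the iteration in coordinates. Let
\[
(\hat x_1^k,\hat x_2^k,\hat y^k,\hat z^k)=\sum_{j=0}^kc_{kj}u^j .
\]
All entries of this vector are nonnegative. By the form of $R_0$,
\[
u^k=\Pi_D\big((1-\lambda_k)u^{k-1}+\lambda_kF^k\big),\qquad F^k=-K_0^*v^k-\big(0,0,0,(\eta q^i\eps_i)_i\big),
\]
and $\Pi_D$ acts coordinatewise. We have $a_1\le1.01$ and $a_1-a_2-\langle\eps,b\rangle\ge\frac12-\frac{\sqrt3}{100}\ge0.48$. Hence
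\begin{align}
F^k_{x_1}&=a_1T_k-\hat x_1^k-\hat y^k\le1.01\,T_k,\label{eq:Fx}\\
F^k_y&=(a_1-a_2-\langle\eps,b\rangle)T_k-\hat x_1^k+\tfrac12\hat x_2^k-(2+\|\eps\|^2)\hat y^k+\textstyle\sum_i\eps_iq^i\hat z_i^k\notag\\
&\ge0.48\,T_k-\hat x_1^k-3\hat y^k,\label{eq:Fy}\\
F^k_{z_i}&=q^i\big(b_iT_k+\eps_i(\hat y^k-\eta)\big)-q^{2i}\hat z_i^k .\label{eq:Fz}
\end{align}

\textbf{Step 2:} Let $m\in\{1,\dots,n\}$ be the first index with $x_1^m>4y^m$, and let $S_k=(A\hat y)_k$. We show that $S_m>1/4000$.

For $k\le m$, the choice of $m$ and \eqref{eq:small} give $\hat x_1^k\le4\hat y^k+x_1^m/20$. Lemma \ref{lem:comp}, applied to \eqref{eq:Fx} and \eqref{eq:Fy}, therefore yields
\[
x_1^m\le\min\{1.01\,t_m,2\},\qquad y^m\ge\min\{0.48\,t_m,2\}-7S_m-\tfrac1{20}x_1^m .
\]
Together with $4y^m<x_1^m$, this implies
\[
28S_m>\min\{1.92\,t_m,8\}-1.2\min\{1.01\,t_m,2\}\ge\min\{0.7\,t_m,5.6\}.
\]
So either $S_m>1/5$, in which case we are done, or $S_m>t_m/40$.

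In the second case, let $U=\max_{k\le m}\|u^k\|$. From $\hat y^k\le UT_k$ for $k\le m$ we get $S_m\le Ut_m$, hence $t_m>0$ and $U>1/40$. Next, $|\Pi_{[0,\kappa]}(s-s')|\le|s|$ whenever $s'\ge0$. Using $\|K_0\|\le2$ and $\|g\|\le1.2$, we find for $k\le m$ that
\[
\|u^k\|\le(1-\lambda_k)\|u^{k-1}\|+\lambda_k\|K_0^*v^k\|\le(1-\lambda_k)\|u^{k-1}\|+\lambda_k(2.4+4U)T_k .
\]
Thus $U\le(2.4+4U)t_m<100\,Ut_m$. This gives $t_m>1/100$ and $S_m>1/4000$.

\textbf{Step 3:} We show that this contribution persists. Since $y^0=0$ and $0\le y^j\le2$, condition \ref{C2} gives, for $l\ge k$,
\[
\hat y^k\le\Lambda\hat y^l+\Lambda\sqrt{c_{l,k-1}}\;y^{k-1}\le\Lambda\hat y^l+\Lambda\sqrt{2c_{l,k-1}y^{k-1}}\le\chi(\hat y^l).
\]
Let $\check y^k=\inf_{l\ge k}\hat y^l$ and $N_k=(A\check y)_k$. Both sequences are nondecreasing, and $\check y^k\le\hat y^k\le\chi(\check y^k)$. As $\chi$ is concave with $\chi(0)=0$, Jensen's inequality gives $S_k\le\chi(N_k)$. By Step 2, $N_m\ge h$. Consequently,
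\begin{equation}\label{eq:N}
N_n\ge h,\qquad S_k\le\chi(N_n)\le LN_n\quad\text{for }k\le n .
\end{equation}

\textbf{Step 4:} We estimate $z_i^n$. Put $\zeta=q^i(b_it_n+\eps_iN_n)$. By \eqref{eq:Fz}, Lemma \ref{lem:comp}(ii) and \eqref{eq:N},
\[
z_i^k\le q^i(b_it_k+\eps_iS_k)\le L\zeta\qquad\text{for }k\le n .
\]
Hence $\hat z_i^k\le L\zeta T_k$ for $k\le n$. We may therefore apply Lemma \ref{lem:comp}(iii) to \eqref{eq:Fz} with $\kappa=\infty$,
\[
Q_k=q^i(b_iT_k+\eps_i\check y^k)\qquad\text{and}\qquad P_k=\eta q^i\eps_i+q^{2i}L\zeta T_k .
\]
It yields $z_i^n\ge\zeta-\eta q^i\eps_i-Lq^{2i}t_n\zeta$. Each subtracted term is at most $\zeta/4$, because $\eta\le N_n/4$ and $4Lq^{2i}t_n\le1$. So $z_i^n\ge\zeta/2$, and the claim follows from $N_n\ge h$.
\end{proof}

For suitable noise, this places all iterates in one half-space, which does not depend on the method and does not contain the solution.

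\begin{lemma}\label{lem:half}
Suppose that, for some $j\ge1$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:noise}
b_i\ge\beta\eps_jq^{2j}\,2^{-(i-j)/2}\qquad\text{for all }i\ge j .
\end{equation}
Put $\rho=\frac14h\beta\eps_jq^{j+2}$. Then every $u^n$ lies in the half-space
\[
W=\Big\{u\in X_0:\ \sum_{i\ge j}2^{-(i-j)/2}z_i\ge\rho\,(x_1-4y)\Big\},
\]
and $\dist(u_0\de,W)\ge\rho/2$.
\end{lemma}

\begin{proof}
If $x_1^n\le4y^n$, then $u^n\in W$ because $z^n\ge0$. Otherwise, apply Lemma \ref{lem:memory} to the smallest $i\ge j$ with $4Lq^{2i}t_n\le1$. If $i=j$, it gives $z_j^n\ge\frac12h\eps_jq^j\ge2\rho$. If $i>j$, then $t_n>q^{2-2i}/(4L)\ge hq^{2-2i}$, and so
\[
2^{-(i-j)/2}z_i^n\ge\tfrac12\,2^{-(i-j)/2}hq^{2-i}b_i\ge2\rho\,(2q)^{j-i}\ge2\rho .
\]
Since $x_1^n-4y^n\le2$, we have $u^n\in W$ in both cases. The point $u_0\de$ violates the inequality defining $W$ by $\rho$, and the corresponding linear functional has norm $(2+17\rho^2)^{1/2}\le2$.
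\end{proof}

\subsection{Morozov regularization for the model problem}

\begin{lemma}\label{lem:morozov}
Let $0<r\le1/100$, and let $g=(a_1,a_2,b)$ satisfy $\|g-f_0\|\le r$ and $\|b\|\le r/4$. Put $d_i=q^i\max\{3|b_i|/r-\eta\eps_i,0\}$. Then
\[
\|u_r(g)-u_0\de\|\le5r+2\|d\| .
\]
\end{lemma}

\begin{proof}
For $\alpha\in[r/3,r/2]$, put
\[
p_1=\frac{a_1}{1+\alpha},\qquad p_2=\frac{4a_2}{1+4\alpha},\qquad p=\Big(p_1,p_2,\frac b\alpha\Big),\qquad u^*=\Big(p_1,\frac{p_2}2,0,0\Big).
\]
Then $g-K_0u^*=\alpha p$. Moreover, $p_1\in[0.98,1.01]$ and $p_2\in[1.92,2.04]$, so that $p_1^2+p_2^2\in[4.6,5.2]$. Hence $\|\alpha p\|^2=\alpha^2(p_1^2+p_2^2)+\|b\|^2$ is below $r^2$ at $\alpha=r/3$ and above $r^2$ at $\alpha=r/2$. We fix $\alpha$ with $\alpha\|p\|=r$. From $|p_1-1|\le3r/2$ and $|p_2/2-1|\le4r$ we get $\|u^*-u_0\de\|\le5r$.

The third coordinate of $K_0^*p$ is at most $1.01-1.92+3/4<0$. So \eqref{eq:subdiff} gives
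\begin{equation}\label{eq:cert}
K_0^*p-(0,0,0,d)\in\partial R_0(u^*).
\end{equation}
Let $u=u_r(g)$. Then $\langle p,K_0(u-u^*)\rangle=\langle p,K_0u-g\rangle+r\|p\|\ge0$. Since $u^*$ is feasible, \eqref{eq:cert} and strong convexity imply
\[
0\ge R_0(u)-R_0(u^*)\ge-\|d\|\,\|u-u^*\|+\tfrac12\|u-u^*\|^2 .
\]
Hence $\|u-u^*\|\le2\|d\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Steps 1--3 prove the theorem for the model problem and for sequences satisfying \eqref{eq:small}. Step 4 treats the general case. Throughout, $\delta$ is sufficiently small.

\medskip\noindent\textbf{Step 1:} Part (a). Let $j$ be the smallest index with $2\eps_jq^{2j}\le\delta$; then $j\ge2$. Put $g=f_0+(0,0,b)$, where $b_i=0$ for $i<j$ and \eqref{eq:noise} holds with equality and $\beta=1$. Then $\|b\|=\sqrt2\,\eps_jq^{2j}\le\delta$. By minimality of $j$ and \eqref{eq:eps},
\[
\delta<2\eps_{j-1}q^{2j-2}\le3\eps_jq^{2j-2}\le q^{2j-4}.
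\]
In particular, $\eps_j\ge c_0\omega(\delta)$. The half-space $W$ of Lemma \ref{lem:half} contains the closed convex hull of all iterates, and
\[
\dist(u_0\de,W)^2\ge\frac{h^2}{64}\eps_j^2q^{2j+4}\ge\frac{h^2q^6}{192}\eps_j\delta\ge\frac{c_0h^2q^6}{192}\,\delta\,\omega(\delta).
\]

\noindent\textbf{Step 2:} Part (b). Let $\|g-f_0\|\le\delta$, and let the radius satisfy
\begin{equation}\label{eq:radius}
\frac3{\eta c_0}\,\delta\log_2(1/\delta)\le r\le\frac1{100}.
\end{equation}
Then $r\ge4\delta$, so Lemma \ref{lem:morozov} applies. For $i\le\log_2(1/\delta)$ we have $3|b_i|/r\le\eta c_0/i\le\eta\eps_i$, that is, $d_i=0$. For the other indices, $q^i\le\delta$. Hence $\|d\|\le3\delta\|b\|/r\le\delta$ and $\|u_r(g)-u_0\de\|\le7r$.

\medskip\noindent\textbf{Step 3:} Part (c). Let $e_0=(a,0,\eta\eps/3)$, with $a>0$ chosen so that $\|e_0\|=1$, and let $g=f_0+\delta e_0$. Lemma \ref{lem:morozov} applies with $r=\delta$ and $d=0$, so $\|u_\delta(g)-u_0\de\|\le5\delta$. Now choose $j$ with $q^{2j}\le\delta<q^{2j-2}$. By \eqref{eq:eps}, condition \eqref{eq:noise} holds with $\beta=\eta/3$. Lemma \ref{lem:half} gives
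\[
\dist(u_0\de,W)\ge\frac{h\eta c_0q^3}{24}\cdot\frac{\sqrt\delta}j,\qquad\text{where } j\le1+\log_2(1/\delta).
\]

\noindent\textbf{Step 4:} We embed the model into $K$. Since $K_0$ is compact and injective with dense range, there are orthonormal bases $(\varphi_n)$ of $X_0$ and $(\psi_n)$ of $Y_0$ with $K_0\varphi_n=\mu_n\psi_n$ and $\mu_1\ge\mu_2\ge\dots>0$. For $n\ge4$, the restriction of $K_0$ to the vectors whose first $n-1$ coordinates vanish has norm $q^{n-3}$. By the min-max principle and $\|K_0\|\le2$, we get $\mu_n\le2q^{n-3}$ for all $n$. Fix
\begin{equation}\label{eq:theta}
0<\vartheta\le\min\big\{c_1q^3/2,\ (20\Lambda)^{-1/2}\big\}.
\end{equation}
Then $\vartheta\mu_n\le c_1q^n\le s_{2n}$. As $s_n\to0$, there are distinct odd indices $l_n$ with $s_{l_n}\le\vartheta\mu_n$.

By continuity, the plane spanned by the right singular vectors of $K$ with indices $2n$ and $l_n$ contains a unit vector $\varphi_n'$ with $\|K\varphi_n'\|=\vartheta\mu_n$. These planes are mutually orthogonal, and so are their images under $K$. Therefore $I\varphi_n=\varphi_n'$ and $J\psi_n=K\varphi_n'/(\vartheta\mu_n)$ define linear isometries $I\colon X_0\to X$ and $J\colon Y_0\to Y$ with
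\[
KI=\vartheta JK_0 .
\]
Put $R(Iu)=R_0(u)$ for $u\in X_0$, and $R=+\infty$ outside $IX_0$. Put also $u\de=Iu_0\de$ and $e=Je_0$, so that $f=\vartheta Jf_0$. We have $\xi\in\partial R(Iu)$ if and only if $I^*\xi\in\partial R_0(u)$, and
\[
\prox_{\tau R}=I\circ\prox_{\tau R_0}\circ I^*,\qquad I^*K^*J=\vartheta K_0^* .
\]
In particular, \ref{SC} carries over.

The same identities show that each $\Lambda$-cumulative sequence for $K$, $R$ and the data $\vartheta Jg$ has the form $(Iu^k)$, where $(u^k)$ satisfies \eqref{eq:scheme} for $K_0$, $R_0$ and $g$ with the weights $\vartheta^2c_{kj}$. These weights satisfy \ref{C1} and \ref{C2} because $\vartheta\le1$. They satisfy \eqref{eq:small} by \ref{C3} and \eqref{eq:theta}. Moreover, $u_{\vartheta r}(\vartheta Jg)=Iu_r(g)$. Hence (a) and (c) follow from Steps 1 and 3 at the noise level $\delta/\vartheta$.

For (b), write arbitrary data within distance $\delta$ of $f$ as $\vartheta Jg+g^\perp$, with $g^\perp\perp JY_0$. Then $\|g-f_0\|\le\delta/\vartheta$ and $\|g^\perp\|\le\delta$. Let $r=6(\eta c_0)^{-1}\delta\log_2(1/\delta)$. The Morozov solution with radius $r$ is $Iu_{r'}(g)$, where
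\[
r'=\vartheta^{-1}\big(r^2-\|g^\perp\|^2\big)^{1/2}\in\big[r/(2\vartheta),\ r/\vartheta\big].
\]
This $r'$ satisfies \eqref{eq:radius} at the noise level $\delta/\vartheta$. By Step 2, the error is at most $7r/\vartheta$. \qed

\section{Particular algorithms}\label{sec:alg}

In this section, $R$ is minimal at $0$, all methods start at $u^0=0$, $v^0=0$, and $\varrho^j=Ku^j-g$.

\subsection{Methods for the equality constraint}

Consider PDHG with variable steps $\tau_k,\sigma_k>0$ and $\tilde u^0=0$:
\begin{equation}\label{eq:pdhg}
\begin{aligned}
v^{k+1}&=v^k+\sigma_k(K\tilde u^k-g),\\
u^{k+1}&=\prox_{\tau_kR}(u^k-\tau_kK^*v^{k+1}),\\
\tilde u^{k+1}&=u^{k+1}+\frac{\sigma_k}{\sigma_{k+1}}(u^{k+1}-u^k).
\end{aligned}
\end{equation}
For $k\ge1$ we have $v^{k+1}-v^k=\sigma_k\varrho^k+\sigma_{k-1}(\varrho^k-\varrho^{k-1})$. By induction,
\[
v^k=\sum_{j=1}^{k-1}\sigma_{j-1}\varrho^j+\sigma_{k-1}\varrho^{k-1},\qquad T_k=\sigma_0+\dots+\sigma_{k-1}.
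\]
So the iterates are $\Lambda$-cumulative, for arbitrary primal steps, provided that
\begin{equation}\label{eq:growth}
\sigma_{k+1}\le(\Lambda-1)\sigma_k+\Lambda\sqrt{\sigma_k}\qquad\text{for all }k .
\end{equation}
The following methods are therefore covered by Theorem \ref{thm:lower}.

\begin{itemize}
\item \emph{The Condat--V\~u algorithm} \cite[Algorithm 3]{MBR} without smooth term; see \eqref{eq:cv} below. Its first iterate is $u^1=0$, and after an index shift it is \eqref{eq:pdhg} with constant steps. It is $2$-cumulative for all $\tau,\sigma>0$.

\item \emph{Accelerated PDHG} \cite[Algorithm 2]{MBR} with parameter $\gamma\le1$. This is \eqref{eq:pdhg} with $\tau_k\sigma_k\|K\|^2<1$ and $\sigma_{k+1}^2=\sigma_k^2(1+2\gamma\tau_k)\le\sigma_k^2+2\sigma_k/\|K\|^2$. Thus \eqref{eq:growth} holds with $\Lambda=\max\{2,\sqrt2/\|K\|\}$, for all admissible $\tau_0,\sigma_0$ at once.

\item \emph{Dual gradient descent and its accelerated version} \cite{Matet}. Here $\tau_k=\infty$, $\tilde v^{k+1}=v^k+\sigma_k\varrho^k$ and $v^{k+1}=\tilde v^{k+1}+\beta_k(\tilde v^{k+1}-\tilde v^k)$, with $\tilde v^0=0$. If $\sigma_k,\beta_k\ge0$, induction shows that $\tilde v^{k+1}-\tilde v^k$ and $v^{k+1}-v^k$ are nonnegative combinations of $\varrho^0,\dots,\varrho^k$. No weight ever decreases, so the iterates are $2$-cumulative.

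\item \emph{Bregman iteration} \cite{BRH,FG}. Here $\tau_k=\infty$ and $v^k=\sum_{j=1}^k\sigma_j\varrho^j$. It is $\Lambda$-cumulative if $\sigma_j\le\Lambda$ for all $j$.
\end{itemize}

\subsection{Methods for the Morozov constraint}

With the Morozov constraint, the dual update ends with a multiplication by a shrinkage factor \cite[Algorithm 4]{MBR}. This factor discounts all earlier residuals, and the lower bound no longer applies.

Indeed, consider the data of Theorem \ref{thm:lower}(c). By \eqref{eq:cert} with $d=0$, the Morozov problem has the saddle point $(u_\delta(g),v^*)$, where $v^*=-Jp/\vartheta$ and $\|v^*\|\le3/\vartheta$. The accelerated PDHG iterates for this problem satisfy
\[
\|u^n-u_\delta(g)\|^2\le\tau_n^2\Big(\frac{\|u_\delta(g)\|^2}{\tau_0^2}+\frac{\|v^*\|^2}{\sigma_0\tau_0}\Big),\qquad\tau_n=O(1/n);
\]
see \cite[Section 5]{CP}, or \cite[Lemma 4.3]{MBR} with coinciding exact and noisy fidelities. So, for fixed admissible initial steps, the Morozov version has squared error $O(\delta^2)$ at every $n\ge1/\delta$. On the same data, the equality constrained version never gets below $c\,\delta/\ln^2(1/\delta)$.

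\begin{remark}
Neither \ref{C2} nor \ref{C3} can be omitted. In part (c), $v^*=(Ku_\delta(g)-g)/\alpha'$ with $\alpha'=\vartheta^2\alpha$, so $u_\delta(g)$ is a Tikhonov minimizer. It is reached by one implicit step with $c_{11}=1/\alpha'$, which only \ref{C3} forbids. It is also the limit of the iteration $v^k=(1-\sigma\alpha')v^{k-1}+\sigma\varrho^{k-1}$ with $\tau_k=\infty$ and small $\sigma$. This is gradient descent on the strongly convex dual of the Tikhonov problem, and it satisfies \ref{C1} and \ref{C3}.
\end{remark}

\section{Matching upper bounds for the Condat--V\~u algorithm}\label{sec:upper}

We return to arbitrary $K$ and $R$ satisfying (A1) and (A2). Fix $\tau,\sigma>0$ with $\tau\sigma\|K\|^2<1$, and let $w^k=(u^k,v^k)$ be given by $w^0=0$ and
\begin{equation}\label{eq:cv}
u^k=\prox_{\tau R}(u^{k-1}-\tau K^*v^{k-1}),\qquad v^k=v^{k-1}+\sigma\big(K(2u^k-u^{k-1})-g\big).
\end{equation}
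With $\bar u^n=\frac1n\sum_{k=1}^nu^k$, the worst-case squared error for the best a priori stopping index is
\[
E(\delta)=\inf_{n\ge1}\ \sup_{\|g-f\|\le\delta}\|\bar u^n-u\de\|^2 .
\]

Let $B(u,v)=(u/\tau-K^*v,\ v/\sigma-Ku)$. Then $\|w\|_B^2=\langle Bw,w\rangle$ defines a norm, and $\|(u,v)\|_B^2\ge\nu\|v\|^2$ with $\nu=1/\sigma-\tau\|K\|^2>0$. Iteration \eqref{eq:cv} can be written as
\begin{equation}\label{eq:incl}
B(w^{k-1}-w^k)=(\xi^k+K^*v^k,\ g-Ku^k),\qquad\xi^k\in\partial R(u^k).
\end{equation}
We will combine this with the inequality
\begin{equation}\label{eq:three}
\langle B(\Delta^{k-1}-\Delta^k),\Delta^k\rangle\le\tfrac12\|\Delta^{k-1}\|_B^2-\tfrac12\|\Delta^k\|_B^2 ,
\end{equation}
which holds for any sequence $(\Delta^k)$ in $X\times Y$.

\subsection{The rate under the source condition}

\begin{theo}\label{thm:dini}
If \ref{SC} holds, then
\[
\int_0^1\Big(\frac{E(\delta)}\delta\Big)^2\frac{d\delta}\delta<\infty .
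\]
In particular, $E(\delta)=o(\delta)$.
\end{theo}

\begin{proof}
Mark the quantities of the run with exact data $f$ by a subscript $0$.

\textbf{Step 1:} Take $\Delta^k=w_0^k-(u\de,v\de)$. By \eqref{eq:incl}, the left-hand side of \eqref{eq:three} equals $\langle\xi_0^k+K^*v\de,u_0^k-u\de\rangle$, which is at least $\gamma\|u_0^k-u\de\|^2$. Hence $\sum_k\|u_0^k-u\de\|^2<\infty$. The numbers $\beta_n=\|\bar u_0^n-u\de\|$ are at most $\frac1n\sum_{k=1}^n\|u_0^k-u\de\|$, so they are square summable by Hardy's inequality.

\textbf{Step 2:} Take $\Delta^k=w^k-w_0^k$. Now the left-hand side of \eqref{eq:three} equals
\[
\langle\xi^k-\xi_0^k,u^k-u_0^k\rangle+\langle g-f,v^k-v_0^k\rangle\ge\gamma\|u^k-u_0^k\|^2-\frac\delta{\sqrt\nu}\|\Delta^k\|_B .
\]
Since $\Delta^0=0$, Lemma \ref{lem:rec} and convexity give $\|\bar u^n-\bar u_0^n\|^2\le2n\delta^2/(\gamma\nu)$. Therefore
\[
E(\delta)\le2\beta_n^2+\frac{4n\delta^2}{\gamma\nu}\qquad\text{for all }n\ge1 .
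\]

\textbf{Step 3:} Let $n_\delta$ be the first $n\ge1$ with $\beta_n^2\le n\delta^2$. Then $E(\delta)\le(2+4/(\gamma\nu))\,n_\delta\delta^2$, so it suffices to bound $\int_0^1n_\delta^2\,\delta\,d\delta$. We have $n_\delta^2=1+\sum_{1\le n<n_\delta}(2n+1)$, and $n<n_\delta$ implies $\delta^2<\beta_n^2/n$. Hence
\[
\int_0^1n_\delta^2\,\delta\,d\delta\le\frac12+\sum_{n\ge1}\frac{2n+1}{2n}\beta_n^2<\infty .
\]
Finally, $E$ is nondecreasing, so $\frac38(E(\delta)/\delta)^2\le\int_\delta^{2\delta}E(s)^2s^{-3}ds\to0$.
\end{proof}

\begin{cor}
Let $K$ and $\Lambda$ be as in Theorem \ref{thm:lower}, and let $\omega\colon(0,1]\to(0,\infty)$ be nondecreasing. Then \eqref{eq:dini} holds if and only if there exist a strongly convex $R$ that is minimal at $0$, a solution $u\de$ satisfying \ref{SC}, and $c>0$ such that
\[
\sup_{\|g-f\|\le\delta}\dist(u\de,\mathcal U_\Lambda(g))^2\ge c\,\delta\,\omega(\delta)\qquad\text{for all small }\delta>0 .
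\]
\end{cor}

\begin{proof}
One direction is Theorem \ref{thm:lower}(a). Conversely, $\bar u^n\in\mathcal U_\Lambda(g)$ by Section \ref{sec:alg}. So the supremum is at most $E(\delta)$, and Theorem \ref{thm:dini} gives \eqref{eq:dini}.
\end{proof}

\subsection{The largest possible gap to Morozov regularization}

\begin{theo}\label{thm:gap}
Suppose that there is some $\xi\in\partial R(u\de)$. Then
\[
E(\delta)\le C\big(\delta+\|\xi\|\sqrt{M(\delta)}\big)\qquad\text{for }0<\delta\le1,
\]
where $C$ depends only on $\gamma$, $\tau$, $\sigma$, $\|K\|$ and $\|u\de\|$. If, in addition, $u\de$ does not minimize $R$ over $X$, then $E(\delta)=O\big(\sqrt{M(\delta)}\big)$.
\end{theo}

\begin{proof}
\textbf{Step 1:} We construct a substitute for the source element. Put $\phi=\phi(\delta)=R(u\de)-R(u_\delta(f))\ge0$. For every $r\ge\delta$,
\[
\phi\le R(u\de)-R(u_r(f))\le\|\xi\|\,\|u_r(f)-u\de\| .
\]
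Hence $\phi\le\|\xi\|\sqrt{M(\delta)}$. Since $u\de$ satisfies the constraint $\|Ku-f\|\le\delta$ strictly, Fenchel--Rockafellar duality provides $v^*\in Y$ with
\begin{equation}\label{eq:mult}
R(u)+\langle v^*,Ku-f\rangle-\delta\|v^*\|\ge R(u\de)-\phi\qquad\text{for all }u\in X .
\end{equation}
The choice $u=u\de$ shows that $\delta\|v^*\|\le\phi$.

\textbf{Step 2:} Take $\Delta^k=w^k-(u\de,v^*)$ and $a_k=\|\Delta^k\|_B$. By \eqref{eq:incl}, strong convexity and \eqref{eq:mult}, the left-hand side of \eqref{eq:three} is
\[
\langle\xi^k+K^*v^*,u^k-u\de\rangle+\langle g-f,v^k-v^*\rangle\ge\frac\gamma2\|u^k-u\de\|^2-\phi-\frac\delta{\sqrt\nu}a_k .
\]
Lemma \ref{lem:rec} and convexity yield
\[
\frac\gamma2\|\bar u^n-u\de\|^2\le\frac{a_0^2}n+2\phi+\frac{2n\delta^2}\nu .
\]
The index $n=1+\lfloor a_0\sqrt\nu/\delta\rfloor$ does not depend on $g$. For this index, the right-hand side is at most $3a_0\delta/\sqrt\nu+2\phi+2\delta^2/\nu$. Since $a_0\delta\le\delta\|u\de\|/\sqrt\tau+\phi/\sqrt\sigma$, we obtain $E(\delta)\le C(\delta+\phi)$, which proves the first claim.

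If $u\de$ does not minimize $R$, then $\phi(1)>0$. Testing with $(1-\delta)u\de+\delta u_1(f)$ gives $\phi(\delta)\ge\delta\phi(1)$, so the term $\delta$ can be absorbed into $\phi$.
\end{proof}

\begin{remark}
The exponent $1/2$ of $M$ cannot be increased. For the problem of Theorem \ref{thm:lower} with $\omega(\delta)=1/(1+\ln(1/\delta))$, one has $E(\delta)\ge c\,\delta/\ln(1/\delta)$ and $M(\delta)\le C\delta^2\ln^2(1/\delta)$.

This sharpness is not due to the additive term $\delta$. Fix $\theta\in(0,1)$ and a small $\delta$, and take $\vartheta=\delta^{1-\theta}$ in \eqref{eq:theta}. The resulting problem, which now depends on $\delta$, has the model noise level $\delta^\theta$. Hence $E(\delta)\ge c\,\delta^\theta/\ln(1/\delta)$ and $M(\delta)\le C\delta^{2\theta}\ln^2(1/\delta)$, while $K$ and $\gamma=1$ are fixed and $\xi=u\de$ has norm $\sqrt2$.
\end{remark}

\section*{Conclusions}

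For strongly convex regularizers under the source condition, the rate $O(\delta)$ of \cite{MBR} for the equality constrained Condat--V\~u averages can be improved by a factor that is square integrable with respect to $d\delta/\delta$. In general nothing more is possible within the class of cumulative methods started at zero, even on problems where Morozov regularization reaches $\delta^2$ up to logarithms.

The example has limitations. Its regularizer is built from $K$, $\Lambda$ and $\omega$, and its constants are very small. Like the simplex regularizer in \cite{MBR}, it contains hard constraints and so does not meet the continuity assumption (A5) of that paper; our upper bounds do not need that assumption. Restarted methods and dual steps violating \eqref{eq:growth} are not covered. We also do not know whether the same gap can occur, uniformly in the noise, when the Morozov radius is a fixed multiple of $\delta$.

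\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma \ref{lem:comp}}

(i) If $(AQ)_{k-1}\le Q_k$, then $(AQ)_{k-1}\le(AQ)_k\le Q_k\le Q_{k+1}$. The claim follows by induction.

(ii) This follows by induction from $\Pi_{[0,\kappa]}(s)\le\max\{s,0\}$.

(iii) Put $m_k=\min\{(AQ)_k,\kappa\}$. We claim that $(1-\lambda_k)m_{k-1}+\lambda_kQ_k\ge m_k$. If $m_{k-1}=(AQ)_{k-1}$, the left-hand side equals $(AQ)_k$. Otherwise $m_{k-1}=\kappa$ and, by (i), $Q_k\ge\kappa$, so the left-hand side is at least $\kappa$. Now suppose that $a_{k-1}\ge m_{k-1}-(AP)_{k-1}$, which is true for $k=1$. Then
\[
(1-\lambda_k)a_{k-1}+\lambda_kF_k\ge m_k-(AP)_k .
\]
The right-hand side is at most $\kappa$, and $\Pi_{[0,\kappa]}(s)\ge\min\{s,\kappa\}$. Hence $a_k\ge m_k-(AP)_k$. \qed

\subsection{Proof of Lemma \ref{lem:rec}}

Let $a=\max_{1\le k\le n}a_k$ and $S=\frac12a_0^2+n\phi+n^2d^2$. Summing the hypothesis and using $nda\le\frac14a^2+n^2d^2$, we get
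\[
\sum_{j=1}^kb_j+\tfrac12a_k^2\le S+\tfrac14a^2\qquad\text{for }1\le k\le n .
\]
An index with $a_k=a$ gives $\frac14a^2\le S$. The index $k=n$ then gives $\sum_{j=1}^nb_j\le2S$. \qed

\end{document}
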